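\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bv}{\mathbf{v}}
\allowdisplaybreaks

\title{{\LARGE Optimal velocity mistuning in large 1D networks of double integrator agents: when heterogeneous gains improve the stability margin}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a line of $N$ double integrator agents with nearest-neighbor relative feedback, common mass $m_0$ and common symmetric position gain $k_0$. Every velocity gain may be chosen freely within a fraction $\varepsilon$ of a nominal value $b_0$, and the aim is to maximize the stability margin. Hao and Barooah solved this problem to first order in $\varepsilon$ for a PDE approximation, and found the optimal gains to be homogeneous. We treat the network itself, for any fixed $\varepsilon\in(0,1]$, as $N\to\infty$. The answer depends on the budget $\gamma=\varepsilon b_0/\sqrt{k_0m_0}$. For $\gamma\le1$, homogeneous gains are asymptotically optimal among all designs, and the optimal margin, in units of $\sqrt{k_0/m_0}/N$, tends to $\arsinh(\gamma)/\sqrt{1+\gamma^2}$. For $\gamma>1.509$, homogeneous gains are not optimal. Their limiting margin never exceeds $0.663$ in these units, whereas for each fixed $\varepsilon$ the optimum has order exactly $\sqrt{\log\gamma}$ as $\gamma\to\infty$. Heterogeneity can therefore improve the stability margin by an arbitrarily large factor.
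\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the rate at which a long line of agents returns to formation. Each agent is a double integrator that measures its position and velocity relative to the agent in front and the agent behind, as in a vehicular platoon. The rate is measured by the stability margin, the distance from the closed-loop poles to the imaginary axis. For $N$ identical agents that treat their two neighbors alike, the margin is of order $1/N^2$.

Front-back asymmetry, or \emph{mistuning}, was proposed as a remedy in~\cite{BMH}. Equal asymmetry in the position and velocity gains gives a margin independent of $N$~\cite{HB,HB12}, but disturbances are then amplified exponentially in $N$~\cite{TVS,HMHS}. For this reason Hao and Barooah~\cite{HB} recommend mistuning the velocity gains only. Their Theorem~2 considers the best choice of these gains within a fraction $\varepsilon$ of a nominal value $b_0$. It states that, for $\varepsilon\ll1$, every agent should use $(1+\varepsilon)b_0$ in front and $(1-\varepsilon)b_0$ behind, and that the resulting margin is $\varepsilon b_0/(m_0N)$ to leading order, where $m_0$ is the mass. The argument is a first-order perturbation of one eigenvalue of a PDE approximation.

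Later work on this architecture analyzes particular families of gains. For identical agents, Cantos, Hammond and Veerman~\cite{CHV} compute the travel time and attenuation of waves in the platoon, subject to conjectures that they state. Their formulas predict the decay rate in~\eqref{eq:homrate} below. Herman, Knorn and Ahl\'en~\cite{HKA} prove stability and a disturbance bound linear in $N$, for a common asymmetry ratio and gains that do not increase along the platoon. We know of no earlier result that optimizes the margin of the actual network over all velocity gains.

In this paper we carry out that optimization for large $N$, with no smallness assumption on $\varepsilon$. As in~\cite[Theorem~2]{HB}, the masses are equal to $m_0$ and all position gains are equal to $k_0$. Let $\gamma=\varepsilon b_0/\sqrt{k_0m_0}$. For $\gamma\le1$ we find the exact constant in the optimal $1/N$ law, and we show that the design of~\cite{HB} is essentially the only one that attains it. For $\gamma>1.509$ the conclusion of~\cite{HB} is reversed: two groups of agents with different gains do better than every homogeneous design. For large $\gamma$ and fixed $\varepsilon$ the advantage of heterogeneous gains is unbounded, and we determine its order to be $\sqrt{\log\gamma}$.

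There is a parallel with the viscously damped string. Constant damping is not optimal for that problem~\cite{F}, and a singular damping profile gives arbitrarily fast decay~\cite{CC}. Those results do not apply here, because asymmetry enters the continuum equation through a mixed derivative, and because a network has high-frequency poles that the continuum equation does not see. Our upper bounds come from a Hermite--Biehler inequality and from convexity. Our designs use layer stripping, a standard tool in pulse design~\cite{SLR} and in nonlinear Fourier analysis~\cite{AMT,NSYL}. To turn its output into feedback gains we prove a positivity property, using a sign pattern familiar from the Wiener--Hopf factorization of random walks~\cite[Ch.~XII]{Feller}.

Section~\ref{sec:results} states the problem and the results. Section~\ref{sec:pde} relates the network to its continuum limit. Section~\ref{sec:asym} bounds what asymmetry can achieve, and Section~\ref{sec:het} constructs the heterogeneous designs. Section~\ref{sec:sum} is a summary. Three auxiliary results are proved in the Appendix.

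\section{Problem statement and main results}\label{sec:results}
\subsection{Problem statement}
Let $p_i$ be the deviation of agent $i$ from its desired constant-velocity trajectory. With symmetric position gains, the closed loop of~\cite{HB} is
\begin{equation}\label{eq:model}
m_0\ddot p_i=-k_0(p_i-p_{i-1})-k_0(p_i-p_{i+1})-b_i^f(\dot p_i-\dot p_{i-1})-b_i^b(\dot p_i-\dot p_{i+1}),\qquad 1\le i\le N.
\end{equation}
Here $p_0=0$ represents the reference agent. We set $p_{N+1}=p_N$, since the last agent has no follower, so $b_N^b$ has no effect.

\begin{definition}
Fix $m_0,k_0,b_0>0$ and $\varepsilon\in(0,1]$. A choice of velocity gains is an \emph{admissible design} if $|b_i^f-b_0|\le\varepsilon b_0$ and $|b_i^b-b_0|\le\varepsilon b_0$ for all $i$. It is \emph{homogeneous} if $b_i^f$ and $b_i^b$ do not depend on $i$.
\end{definition}

\begin{definition}
The \emph{stability margin} is $S=-\max\Re s$, where $s$ ranges over the $2N$ poles of~\eqref{eq:model}. Its maximum over all admissible designs is $S_N^*$, and its maximum over the homogeneous ones is $S_N^{\rm hom}$.
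\end{definition}

No regularity in $i$ is required of an admissible design, and designs for different $N$ need not be related. Put
\begin{equation}
\beta=\frac{b_0}{\sqrt{k_0m_0}},\qquad \gamma=\varepsilon\beta,\qquad \theta=\arsinh\gamma .
\end{equation}
From now on we rescale time and the gains so that $m_0=k_0=1$. The admissible gains then fill $[\beta-\gamma,\beta+\gamma]$. Margins in physical units are recovered by multiplying by $\sqrt{k_0/m_0}$. All limits in $N$ are taken with $\varepsilon$ and $\beta$ fixed, and logarithms are natural.

\subsection{Main results}
The first result solves the design problem asymptotically for budgets $\gamma\le1$.

\begin{theorem}\label{thm:exact}
For every $\gamma>0$, the design $b_i^f=\beta+\gamma$, $b_i^b=\beta-\gamma$ satisfies
\begin{equation}\label{eq:homrate}
\lim_{N\to\infty}NS=\frac{\theta}{\cosh\theta}=\frac{\arsinh\gamma}{\sqrt{1+\gamma^2}}.
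\end{equation}
If $\gamma\le1$, then also $\lim_{N\to\infty} NS_N^*=\theta/\cosh\theta$, and every sequence of admissible designs that attains this limit satisfies
\begin{equation}\label{eq:unique}
\frac1N\sum_{i=1}^N\big(|b_i^f-(\beta+\gamma)|+|b_i^b-(\beta-\gamma)|\big)\to0 .
\end{equation}
\end{theorem}

Since $\theta/\cosh\theta=\gamma-\frac23\gamma^3+O(\gamma^5)$, the formula $NS\approx\gamma$ of~\cite{HB} is the first term of~\eqref{eq:homrate}. At $\gamma=1$ the true constant is $0.623$. When $b_0^2\le k_0m_0$, as in the numerical examples of~\cite{HB}, the theorem covers every $\varepsilon\in(0,1]$.

The second result holds for every budget.

\begin{theorem}\label{thm:upper}
For every $\gamma>0$,
\begin{equation}
\limsup_{N\to\infty}NS_N^*\le\min\big\{\gamma,\ 0.74\sqrt\theta\big\}.
\end{equation}
Moreover, if a sequence of admissible designs has $\limsup_{N\to\infty}\frac1N\sum_i(b_i^f-b_i^b)<0$, then $S<0$ for all large $N$.
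\end{theorem}

Thus no arrangement of bounded velocity gains improves the order $1/N$. The last statement extends the instability result of~\cite[Theorem~2]{HB} from one homogeneous design to all designs that favor the rear neighbor on average.

The function $t/\cosh t$ is largest at the positive root $\theta_*=1.1996\ldots$ of $t\tanh t=1$, where its value is $0.6627\ldots$. Put $\gamma_*=\sinh\theta_*=1.5088\ldots$. Homogeneous designs gain nothing from a budget beyond $\gamma_*$. The third result shows that heterogeneous designs do.

\begin{theorem}\label{thm:het}
Let $\varepsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, $\ \lim_{N\to\infty}NS_N^{\rm hom}=\max_{0\le t\le\theta}t/\cosh t<0.663$.
\item[(b)] If $\gamma>\gamma_*$, then $\liminf_{N\to\infty}NS_N^*>\lim_{N\to\infty}NS_N^{\rm hom}$.
\item[(c)] There is an absolute constant $C$ such that, if $\varepsilon\gamma\ge C$, then
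\[
\liminf_{N\to\infty}NS_N^*\ge0.44\sqrt{\log(\varepsilon\gamma)} .
\]
\end{enumerate}
\end{theorem}

Using (a) for $\gamma\le\max\{C/\varepsilon,\varepsilon^{-2}\}$ and (c) for larger $\gamma$, together with Theorem~\ref{thm:upper}, we obtain the order of the optimum for all budgets.

\begin{corollary}
For each $\varepsilon\in(0,1]$ there are constants $C_1,C_2>0$ such that, for all $\gamma>0$,
\[
C_1\sqrt{\log(1+\gamma^2)}\le\liminf_{N\to\infty}NS_N^*\le\limsup_{N\to\infty}NS_N^*\le C_2\sqrt{\log(1+\gamma^2)} .
\]
\end{corollary}

\section{Continuum limit of the closed-loop dynamics}\label{sec:pde}
\subsection{The characteristic function}
Let $f_i=1+b_i^fs$ and $g_i=1+b_i^bs$. Both are nonzero for $\Re s>-1/(2\beta)$. For a solution of the form $p_ie^{st}$, equation~\eqref{eq:model} says that the vectors $Y_i=(p_{i+1}-p_i,\ sp_i)^T$ satisfy
\[
Y_i=M_i(s)Y_{i-1},\qquad M_i(s)=\begin{pmatrix}(f_i+s^2)/g_i&s/g_i\\ s&1\end{pmatrix}.
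\]
We have $Y_0=p_1e_1$, where $e_1=(1,0)^T$, and the first entry of $Y_N$ vanishes. Hence a point $s$ of this half-plane is a pole if and only if
\begin{equation}\label{eq:char}
e_1^TM_N(s)\cdots M_1(s)e_1=0 .
\end{equation}

A \emph{profile} is a measurable function $a:[0,1]\to[-\gamma,\gamma]$. Write $\bar a=\int_0^1a\,dx$, and define
\begin{equation}\label{eq:ode}
\partial_xT=zJ(a(x))T,\quad T(0,z)=I,\qquad J(a)=\begin{pmatrix}a&1\\1&-a\end{pmatrix},\qquad G_a(z)=T_{11}(1,z).
\end{equation}
The zeros of $G_a$ are the eigenvalues of the PDE $p_{tt}=p_{xx}-2a(x)p_{xt}$ with $p(0,t)=p_x(1,t)=0$. We denote them by $z_j=-\sigma_j+\ii\omega_j$, with multiplicity, and put $\sigma(a)=\inf_j\sigma_j$.

Expanding~\eqref{eq:ode} in the off-diagonal part of $J$ gives
\begin{equation}\label{eq:series}
G_a(z)=\sum_{n\ge0}z^{2n}\int_{0<x_1<\dots<x_{2n}<1}\exp\Big(z\int_0^1\chi(x)a(x)\,dx\Big)\,dx_1\cdots dx_{2n}.
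\end{equation}
Here $\chi=\pm1$ starts at $+1$ and changes sign at each $x_j$. The same expansion shows that $T_{22}(1,z)=G_a(-z)=G_{-a}(z)$.

\begin{lemma}\label{lem:G}
The function $G_a$ is entire of exponential type. For real $z$, the value $G_a(z)$ is positive and is a convex function of $a$. Furthermore,
\begin{gather}
G_a(0)=1,\qquad G_a'(0)=\bar a,\qquad \sum_jz_j^{-2}=-1,\label{eq:sumrule}\\
e^{-2\theta}\le G_a(t)/G_a(-t)\le e^{2\theta}\qquad(t>0).\label{eq:ratio}
\end{gather}
\end{lemma}

\begin{IEEEproof}
The first two sentences follow from~\eqref{eq:series}, which also gives $\log G_a(z)=\bar az+z^2/2+O(z^3)$. By Hadamard's factorization, $(\log G_a)''(0)=-\sum z_j^{-2}$, and the sum converges absolutely. This proves~\eqref{eq:sumrule}. In particular, $G_a$ has zeros.

For $z=t>0$, equation~\eqref{eq:ode} preserves nonnegative vectors $(v,u)^T$. Along such a solution, $y=e^\theta v-u$ satisfies
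\[
y'=2te^\theta(\gamma+a)v-t(e^\theta+a)y\ge-t(e^\theta+a)y .
\]
So the inequality $u\le e^\theta v$ is preserved, and by symmetry so is $v\le e^\theta u$. Apply the latter to the initial vectors $(0,1)^T$ and $(1,e^{-\theta})^T$. With $T=T(1,t)$, this gives
\[
T_{12}\le e^\theta T_{22},\qquad T_{11}+e^{-\theta}T_{12}\le e^\theta T_{21}+T_{22}.
\]
The transpose of $T$ is the matrix belonging to the profile $a(1-x)$. Both inequalities therefore remain true when $T_{12}$ and $T_{21}$ are exchanged. Averaging the two versions of the second one, we get
\[
T_{11}\le T_{22}+\gamma(T_{12}+T_{21})\le(1+2\gamma e^\theta)T_{22}=e^{2\theta}T_{22}.
\]
This is the upper bound in~\eqref{eq:ratio}. Replacing $a$ by $-a$ gives the lower bound.
\end{IEEEproof}

To an admissible design we attach the profile $a^N$ that equals $(b_i^f-b_i^b)/2$ on $(\frac{i-1}N,\frac iN]$. Every sequence of profiles has a subsequence that converges weak-$*$ in $L^\infty$ to a profile.

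\begin{lemma}\label{lem:limit}
If $a^N\to a$ weak-$*$ along a sequence $N\to\infty$, then $\limsup NS\le\sigma(a)$ along that sequence.
\end{lemma}

\begin{IEEEproof}
Uniformly in $i$ and for $z$ in compact sets,
\[
M_i(z/N)=\exp\Big(\frac zN\big[a^N(i/N)I+J(a^N(i/N))\big]\Big)+O(N^{-2}).
\]
At $s=z/N$, the left side of~\eqref{eq:char} is therefore $\exp(z\int_0^1a^N)\,G_{a^N}(z)+O(1/N)$. The primitives of $a^N$ converge uniformly. By~\eqref{eq:series}, this expression converges to $e^{z\bar a}G_a(z)$ locally uniformly. By Hurwitz's theorem, each $z_j$ is a limit of numbers $Ns_N$ with $s_N$ a pole.
\end{IEEEproof}

\subsection{From profiles back to networks}
Lemma~\ref{lem:limit} gives no lower bound on $S$, since it only concerns poles of size $O(1/N)$. We now describe designs for which all poles can be controlled.

Let $\bv_\alpha=(\cos\alpha,\sin\alpha)^T$, $\bv_\alpha^\perp=(-\sin\alpha,\cos\alpha)^T$ and $E(\alpha,\zeta)=\bv_\alpha\bv_\alpha^T+\zeta\,\bv_\alpha^\perp(\bv_\alpha^\perp)^T$. Given angles $\alpha_1,\dots,\alpha_n\in(0,\pi/2)$, set
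\begin{gather}
a_k=\cot2\alpha_k,\qquad c_k=\sqrt{1+a_k^2}=\frac1{\sin2\alpha_k},\qquad \frac1h=\sum_{k=1}^n\sin2\alpha_k,\notag\\
A(\zeta)=e_1^TE(\alpha_n,\zeta)\cdots E(\alpha_1,\zeta)e_1.\label{eq:A}
\end{gather}
The polynomial $A$ satisfies $A(1)=1$. Its constant and leading coefficients are the positive numbers
\begin{equation}\label{eq:ends}
A_0=\cos\alpha_1\cos\alpha_n\prod_{k<n}\cos(\alpha_{k+1}-\alpha_k),\qquad
A_n=\sin\alpha_1\sin\alpha_n\prod_{k<n}\cos(\alpha_{k+1}-\alpha_k).
\end{equation}
Let $R$ be the smallest modulus of a root of $A$. Let $a$ take the values $a_1,\dots,a_n$ on consecutive intervals of lengths $h/c_k$. The matrix $J(a_k)$ has eigenvalues $c_k,-c_k$ with eigenvectors $\bv_{\alpha_k},\bv_{\alpha_k}^\perp$. Consequently
\begin{equation}\label{eq:sigmaA}
G_a(z)=e^{nhz}A(e^{-2hz}),\qquad \sigma(a)=\frac{\log R}{2h}.
\end{equation}
If $\cot\alpha_k=e^{t_k}$, then $a_k=\sinh t_k$ and $c_k=\cosh t_k$. For $n=1$ we have $R=\cot^2\alpha_1$, so
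\begin{equation}\label{eq:const}
\sigma(a)=t/\cosh t\qquad\text{for the constant profile }a\equiv\sinh t .
\end{equation}

\begin{definition}
A \emph{segmented design} of period $r\in\{1,2\}$ consists of $n$ consecutive segments. The $k$th segment contains $N_k=Nh/(rc_k)+O(1)$ copies of a \emph{cell} of $r$ agents. The gains in this cell are admissible and independent of $N$, and the mean of $(b^f-b^b)/2$ over the cell is $a_k$. If $r=2$, all gains are positive and the first agent of the cell has the same gains in every segment. In that case one more such agent is placed at the tail when $N$ is odd.
\end{definition}

Let $C_k(s)$ be the product of the matrices $M_i$ over the $k$th cell, in the order of~\eqref{eq:char}. The matrix $(C_k(s)-I)/s$ is analytic at $0$, with value $r(a_kI+J(a_k))$. Near $0$, the matrix $C_k$ therefore has analytic eigenvalues $\lambda_k^\pm=1+r(a_k\pm c_k)s+O(s^2)$ and analytic spectral projections $\Pi_k^\pm$, and
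\begin{equation}\label{eq:proj}
\Pi_k^+(0)+\zeta\,\Pi_k^-(0)=E(\alpha_k,\zeta).
\end{equation}
Define $\kappa_k$ by
\begin{equation}\label{eq:kappadef}
\log(\lambda_k^+/\lambda_k^-)=2rc_k(s-\kappa_ks^2)+O(s^3).
\end{equation}
This number measures the Kelvin--Voigt damping of the segment. It disappears in the continuum limit, but it affects the poles of size $N^{-1/2}$.

\begin{proposition}\label{prop:transfer}
Suppose that a segmented design has $R>1$ and satisfies
\begin{enumerate}
\item[(H1)] $\kappa_1=\dots=\kappa_n=\kappa>0$;
\item[(H2)] no $C_k(s)$ has an eigenvalue of modulus one for $s\in\Omega=\{\Re s\ge0,\ s\ne0\}$.
\end{enumerate}
Then $\lim_{N\to\infty}NS=(\log R)/(2h)$.
\end{proposition}

The proof is in the Appendix. To check the hypotheses, number the agents of a cell from $1$ and drop the index $k$. Let $f$ and $g$ be the products of the $f_i$ and of the $g_i$ over the cell. Computing the trace and determinant shows that the eigenvalues of $C$ solve
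\begin{equation}\label{eq:cell}
g\lambda^2-(w+f+g)\lambda+f=0,\qquad
w=\begin{cases}s^2,&r=1,\\ s^2(s^2+f_1+g_1+f_2+g_2),&r=2.\end{cases}
\end{equation}
Let $b$ be the mean of the $2r$ gains, and define $d$ by $f-g=2rs(a+ds)$. Then $f+g=2+2rbs+O(s^2)$ and $w=r^2s^2(1+(r-1)bs+O(s^2))$. Writing $\lambda^+/\lambda^-=e^{2\mu}$, we obtain
\[
\sinh^2\mu=\frac{(f-g)^2+2w(f+g)+w^2}{4fg}=r^2s^2\Big(c^2-\big[b(1+2ra^2)-2ad\big]s+O(s^2)\Big).
\]
Comparison with~\eqref{eq:kappadef} gives
\begin{equation}\label{eq:kappa}
2(1+a^2)\kappa=b(1+2ra^2)-2ad .
\end{equation}
Also, by~\eqref{eq:cell}, $e^{\ii\varphi}$ is an eigenvalue exactly when
\begin{equation}\label{eq:unit}
w+\tfrac12\nu(f+g)+\ii(f-g)\sin\varphi=0,\qquad \nu=2-2\cos\varphi .
\end{equation}

\begin{lemma}\label{lem:one}
A one-agent cell with gains $b^f=b+a$ and $b^b=b-a$, where $b>0$, satisfies (H2) and has $\kappa=b\big(1-\frac1{2(1+a^2)}\big)$.
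\end{lemma}

\begin{IEEEproof}
Use~\eqref{eq:kappa} with $r=1$ and $d=0$. For $s\in\Omega$, divide~\eqref{eq:unit} by $s$ and take real parts, to get $(1+\nu/|s|^2)\Re s+b\nu=0$. This forces $\nu=0$. Then~\eqref{eq:unit} reads $s^2=0$, which is impossible in $\Omega$.
\end{IEEEproof}

For one-agent cells, (H2) is the known stability of a ring of identical agents with symmetric position gains; see~\cite{CHV}.

\section{Role of asymmetry: bounds on the optimal margin}\label{sec:asym}
We use the Hermite--Biehler inequality in the following form; see \cite[Sec.~7.8]{Boas} or \cite[Ch.~VII]{Levin}. Let $F$ be an entire function of exponential type with no zeros in $\Re z>0$, and suppose that
\[
\limsup_{t\to+\infty}t^{-1}\log|F(-t)|\le\limsup_{t\to+\infty}t^{-1}\log|F(t)| .
\]
Then $|F(-\bar z)|\le|F(z)|$ for $\Re z>0$.

By~\eqref{eq:ratio}, the two upper limits are equal for $G_a$ and for each of its real translates. Since $G_a$ is real on the real axis, it follows that
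\begin{equation}\label{eq:HB}
|G_a(-\rho-z)|\le|G_a(-\rho+z)|\qquad\text{for real }\rho\le\sigma(a)\text{ and }\Re z>0 .
\end{equation}
This turns a condition on all the complex zeros into a condition on real values of $G_a$, where convexity is available.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
The limit~\eqref{eq:homrate} follows from Proposition~\ref{prop:transfer} with $n=r=1$, Lemma~\ref{lem:one} and~\eqref{eq:const}.

Let $\gamma\le1$, $c=\cosh\theta$ and $\sigma_0=\theta/c$. We claim that $\sigma(a)\ge\sigma_0$ implies $a=\gamma$ almost everywhere. Taking $\rho=z=\sigma_0$ in~\eqref{eq:HB} gives
\begin{equation}\label{eq:le1}
G_a(-2\sigma_0)\le G_a(0)=1 .
\end{equation}
For the constant profile $\gamma$, the matrix $T(x,z)=\cosh(czx)I+c^{-1}\sinh(czx)J(\gamma)$ is symmetric. At $z=-2\sigma_0$ its first column has the entries
\[
v(x)=\frac{\cosh(\theta-2\theta x)}c,\qquad u(x)=-\frac{\sinh(2\theta x)}c .
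\]
In particular $G_\gamma(-2\sigma_0)=v(1)=1$. By Duhamel's formula, the derivative of $a\mapsto G_a(-2\sigma_0)$ at $\gamma$ in the direction $a-\gamma$ is $-2\sigma_0\int_0^1(a-\gamma)K\,dx$, where
\[
K(x)=v(1-x)v(x)-u(1-x)u(x)=\frac{\cosh(2\theta(1-2x))-\gamma^2}{c^2}.
\]
Because $\gamma\le1$, we have $K(x)>0$ for $x\ne1/2$. The convexity in Lemma~\ref{lem:G} yields
\[
G_a(-2\sigma_0)\ge1+2\sigma_0\int_0^1(\gamma-a(x))K(x)\,dx .
\]
Since $a\le\gamma$, comparison with~\eqref{eq:le1} proves the claim.

By the claim and~\eqref{eq:const}, every profile has $\sigma(a)\le\sigma_0$. Lemma~\ref{lem:limit} and weak-$*$ compactness give $\limsup NS_N^*\le\sigma_0$, and~\eqref{eq:homrate} gives the matching lower bound. If $NS\to\sigma_0$ for a sequence of designs, then every weak-$*$ limit point of $a^N$ equals $\gamma$. The expression in~\eqref{eq:unique} equals $2\int_0^1(\gamma-a^N)\,dx$, so it tends to zero.
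\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:limit} and compactness, both statements follow once we show that every profile with $\sigma=\sigma(a)\ge0$ satisfies
\begin{equation}\label{eq:two}
\sigma\le\bar a,\qquad \sigma^2\le\frac{4\theta}{3\sqrt6}.
\end{equation}
Indeed, $4/(3\sqrt6)<0.74^2$, and the first inequality shows that $\bar a<0$ forces $\sigma(a)<0$.

By~\eqref{eq:HB} with $\rho=0$, the function $G_a(-z)/G_a(z)$ is analytic and bounded by one in $\Re z>0$. It vanishes at each $-z_j$ with $\sigma_j>0$. Its modulus is therefore at most that of any finite product of the Blaschke factors $(z+z_j)/(z-\bar z_j)$. Using $\frac12\log\frac{1+y}{1-y}\ge y$ for $0\le y<1$, we obtain for $t>0$
\begin{equation}\label{eq:blaschke}
\log\frac{G_a(t)}{G_a(-t)}\ge\frac12\sum_j\log\frac{(t+\sigma_j)^2+\omega_j^2}{(t-\sigma_j)^2+\omega_j^2}\ge\sum_j\frac{2t\sigma}{t^2+|z_j|^2}.
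\end{equation}
Divide by $2t$ and let $t\to0$. By~\eqref{eq:sumrule}, $\bar a\ge\sigma\sum|z_j|^{-2}\ge\sigma$.

For the second inequality we may assume $\sigma>0$. For $y>0$ we have $(y-2)/y^2\le\frac43/(y+6)$, which is equivalent to $(y-6)^2\ge0$. Apply this with $y=|z_j|^2/\sigma^2$ in the real part of~\eqref{eq:sumrule}:
\[
1=\sum_j\frac{|z_j|^2-2\sigma_j^2}{|z_j|^4}\le\sum_j\frac{|z_j|^2-2\sigma^2}{|z_j|^4}\le\frac43\sum_j\frac1{6\sigma^2+|z_j|^2}.
\]
By~\eqref{eq:ratio} and~\eqref{eq:blaschke} with $t=\sqrt6\,\sigma$, the last sum is at most $\theta/(\sqrt6\,\sigma^2)$. This proves~\eqref{eq:two}.
\end{IEEEproof}

\section{Role of heterogeneity: designs for large budgets}\label{sec:het}
\subsection{Two segments}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:het}(a) and (b)]
Homogeneous designs have constant limit profiles. The upper bound in (a) thus follows from Lemma~\ref{lem:limit} and~\eqref{eq:const}. For the lower bound, apply~\eqref{eq:homrate} to the gains $\beta\pm\sinh t$ with $0<t\le\theta$.

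For (b), take $n=2$, $r=1$ and $\cot\alpha_k=e^{t_k}$, where $t_1=\theta_*+\eta$, $t_2=\theta_*-\eta$ and $\eta>0$ is small. In segment $k$ use the gains
\[
b^f=b_k+\sinh t_k,\qquad b^b=b_k-\sinh t_k,\qquad b_k=\beta\,\frac{2-\sech^2\theta_*}{2-\sech^2t_k}.
\]
As $\eta\to0$ they tend to $\beta\pm\gamma_*$, so they are admissible for small $\eta$. Lemma~\ref{lem:one} gives (H1) and (H2).

By~\eqref{eq:ends} and $A(1)=1$, the middle coefficient of the quadratic $A$ is $\sin^2(\alpha_2-\alpha_1)$. It tends to zero with $\eta$, while $A_0$ and $A_2$ have positive limits. For small $\eta$ the roots are therefore complex conjugates, and $R^2=A_0/A_2=e^{t_1+t_2}=e^{2\theta_*}$. Proposition~\ref{prop:transfer} gives
\[
\lim_{N\to\infty}NS=\theta_*\,\frac{\sech(\theta_*+\eta)+\sech(\theta_*-\eta)}2 .
\]
Now $\sech''t=(\sinh^2t-1)/\cosh^3t$ is positive at $\theta_*$, since $\gamma_*>1$. For small $\eta$ the limit thus exceeds $\theta_*\sech\theta_*$.
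\end{IEEEproof}

\subsection{Many segments}
For large budgets we choose the polynomial $A$ first and recover the angles from it. The angles must lie in $(0,\pi/2)$, because the segment lengths $h\sin2\alpha_k$ have to be positive. The following lemma guarantees this when $A$ is the generating function of a probability distribution.

\begin{lemma}\label{lem:synth}
Let $A(\zeta)=\sum_{j=0}^nA_j\zeta^j$, where $n\ge1$, all $A_j>0$ and $A(1)=1$. Let $V$ be the variance of the distribution $(A_j)$. Then~\eqref{eq:A} holds for some angles $0<\alpha_1<\dots<\alpha_n<\pi/2$ that satisfy
\[
\sum_{k=1}^n\sin2\alpha_k=2\sqrt V,\qquad |\cot2\alpha_k|\le\frac1{2\min\{A_0,A_n\}} .
\]
\end{lemma}

We must also arrange (H1). With one-agent cells, Lemma~\ref{lem:one} would require the mean gain to vary by a factor of up to two, which is not admissible for small $\varepsilon$. Alternating gains avoid this difficulty.

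\begin{lemma}\label{lem:twocell}
There is an absolute constant $\delta_0>0$ with the following property. Suppose that the real number $a$ satisfies $1+|a|\le\delta_0\varepsilon\gamma$, and put
\[
\Lambda=\frac\gamma2+\frac2\gamma,\qquad \xi=\frac{\beta(1+a\gamma)}{(1+\gamma^2)(1-4a/\gamma)} .
\]
Then the two-agent cell
\[
(b_1^f,b_1^b)=(\beta+\Lambda,\ \beta-\Lambda),\qquad (b_2^f,b_2^b)=(\beta-\Lambda+2\xi+2a,\ \beta+\Lambda+2\xi-2a)
\]
has positive admissible gains, and the mean of $(b^f-b^b)/2$ over it is $a$. It satisfies (H2), and its coefficient $\kappa=\beta(2+\gamma^2)/(2+2\gamma^2)$ does not depend on $a$.
\end{lemma}

Both lemmas are proved in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:het}(c)]
Let $n$ be the largest integer with $7^n\le\delta_0\varepsilon\gamma$. If $C$ is large, then $n\ge1$. Apply Lemma~\ref{lem:synth} to
\[
A(\zeta)=\Big(\frac{6+\zeta}7\Big)^n,\qquad\text{for which}\quad R=6,\quad V=\frac{6n}{49}.
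\]
The resulting values $a_k$ satisfy $1+|a_k|\le1+7^n/2\le\delta_0\varepsilon\gamma$. Lemma~\ref{lem:twocell} supplies a cell for each of them. These cells share their first agent and satisfy (H1) and (H2). By Proposition~\ref{prop:transfer},
\[
\lim_{N\to\infty}NS=\sqrt V\log R=\frac{\sqrt6\,\log6}{7}\sqrt n .
\]
Finally, $n=\log(\varepsilon\gamma)/\log7+O(1)$ and $\sqrt6\,\log6/(7\sqrt{\log7})=0.449\ldots>0.44$. The claim follows for a sufficiently large absolute constant $C$.
\end{IEEEproof}

\section{Summary}\label{sec:sum}
For equal masses and equal symmetric position gains, we optimized the stability margin of a large network over all velocity gains within a fixed budget $\gamma$. The optimal margin has order $1/N$. For $\gamma\le1$ its constant is $\arsinh(\gamma)/\sqrt{1+\gamma^2}$, and homogeneous mistuning attains it. For $\gamma>\gamma_*\approx1.509$ heterogeneous gains are strictly better. For fixed $\varepsilon$ the optimal constant grows like $\sqrt{\log\gamma}$, while the homogeneous constant stays bounded.

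We have not decided whether homogeneous gains are optimal for $1<\gamma\le\gamma_*$, and the coefficient of $\sqrt{\log\gamma}$ is located only between $0.44$ and $0.74$. The designs of Section~\ref{sec:het} use precisely tuned gains. Their tolerance to parameter errors, their sensitivity to disturbances, and the size of $N$ at which they overtake homogeneous designs remain to be studied.

\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:transfer}]
The profiles $a^N$ converge weak-$*$ to the step profile in~\eqref{eq:sigmaA}. Lemma~\ref{lem:limit} thus gives $\limsup NS\le(\log R)/(2h)$.

Suppose that the lower bound fails. Then there are a number $0<\sigma'<(\log R)/(2h)$ and, for infinitely many $N$, poles $s_N$ with $\Re s_N\ge-\sigma'/N$. The poles are bounded, because the absolute row sums of the state matrix are. Passing to a subsequence, we may assume $s_N\to s_*$, with $\Re s_*\ge0$.

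Near $s=0$, the eigenvalues $\lambda_k^\pm$ and projections $\Pi_k^\pm$ have already been defined. For real $s>0$, the polynomial in~\eqref{eq:cell} is positive at $\lambda=0$, is negative at $\lambda=1$, and has positive leading coefficient. So one eigenvalue lies inside the unit circle and one outside. By (H2) and the connectedness of $\Omega$, the same holds throughout $\Omega$. If $s_*\ne0$, we label the eigenvalues near $s_*$ so that $|\lambda_k^-|<1<|\lambda_k^+|$.

In either case the projections are continuous at $s_*$. Dividing~\eqref{eq:char} by $\prod_k(\lambda_k^+)^{N_k}$ gives, at $s=s_N$,
\begin{equation}\label{eq:reduced}
e_1^TM_{\rm e}(\Pi_n^++\zeta_n\Pi_n^-)\cdots(\Pi_1^++\zeta_1\Pi_1^-)e_1=0,\qquad \zeta_k=(\lambda_k^-/\lambda_k^+)^{N_k}.
\end{equation}
Here $M_{\rm e}$ is the matrix of the extra tail agent if there is one, and $M_{\rm e}=I$ otherwise. We may assume that the parity of $N$ is fixed.

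\emph{Case 1: $s_*\ne0$.} All $\zeta_k$ tend to zero, so
\begin{equation}\label{eq:dominant}
e_1^TM_{\rm e}\Pi_n^+\cdots\Pi_1^+e_1=0\qquad\text{at }s_* .
\end{equation}
The off-diagonal entries of a cell matrix are $s/g_1$ and $s$ if $r=1$. If $r=2$, they are
\[
(M_2M_1)_{12}=\frac{s(s^2+f_2+g_1)}{g_1g_2},\qquad (M_2M_1)_{21}=\frac{s(s^2+f_1+g_1)}{g_1}.
\]
The quadratic factors have positive coefficients, so none of these entries vanishes in $\Omega$. Hence both components of any eigenvector of $C_k(s_*)$ are nonzero. In particular $\Pi_1^+e_1\ne0$.

The second row of $C_k$ does not depend on $k$. It is $(s,1)$ if $r=1$, and it involves only the first agent if $r=2$. A vector that is both a $\lambda_k^+$-eigenvector of $C_k$ and a $\lambda_{k+1}^-$-eigenvector of $C_{k+1}$ would therefore force $\lambda_k^+=\lambda_{k+1}^-$. This is impossible, as the two numbers lie on opposite sides of the unit circle. By induction, $y=\Pi_n^+\cdots\Pi_1^+e_1$ is nonzero, and so it is an eigenvector of $C_n$.

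If $M_{\rm e}=I$, then $e_1^Ty\ne0$, contrary to~\eqref{eq:dominant}. Otherwise $C_n=M_2M_1$, and $M_{\rm e}=M_1$ is invertible, so $M_1y$ is an eigenvector of $M_1M_2$. The $(1,2)$ entry of that matrix is nonzero, by the formula above with the agents exchanged. Thus $e_1^TM_1y\ne0$, again contrary to~\eqref{eq:dominant}.

\emph{Case 2: $s_*=0$.} Write $s=s_N$. By (H1), \eqref{eq:kappadef} and $rc_kN_k=Nh+O(1)$,
\[
\zeta_k=\exp\big(-2hN(s-\kappa s^2)+O(|s|+N|s|^3)\big).
\]
Moreover,
\[
N\Re(s-\kappa s^2)=N(\Re s)(1-2\kappa\Re s)+\kappa N|s|^2\ge-\sigma'-o(1)+\kappa N|s|^2 .
\]
Along a subsequence, either $N|s|^2\to\infty$ or $N|s|^2$ is bounded. In the first case all $\zeta_k$ tend to $\zeta=0$. In the second case the error term in the exponent tends to zero. Along a further subsequence, all $\zeta_k$ then have a common limit $\zeta$ with $|\zeta|\le e^{2h\sigma'}$. In both cases $|\zeta|<R$. Since $M_{\rm e}\to I$, equations~\eqref{eq:proj} and~\eqref{eq:reduced} give $A(\zeta)=0$. This contradicts the definition of $R$.
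\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:synth}]
On the unit circle, $|A|<1$ except at $\zeta=1$, and $1-|A(e^{\ii t})|^2=Vt^2+O(t^4)$. By the Fej\'er--Riesz theorem there is a real polynomial $B$ of degree at most $n$, with $B(0)>0$ and no zeros in the open unit disc, such that $|A|^2+|B|^2=1$ on the circle. Its only zero in the closed disc is a simple zero at $1$, and $|B'(1)|=\sqrt V$.

Call $(P,Q,\alpha)$ a \emph{triple of order $k$} if
\begin{itemize}
\item $P$ and $Q$ are real polynomials of degree at most $k$, and $|P|^2+|Q|^2=1$ on the circle;
\item all $k+1$ coefficients of $P$ are positive;
\item $Q(0)>0$, and $Q$ has no zeros in the open disc;
\item $\alpha\in(0,\pi/2]$, $P(1)=\sin\alpha$ and $Q(1)=\cos\alpha$.
\end{itemize}
To such a triple we attach the vector polynomial $W=Q\bv_\alpha-P\bv_\alpha^\perp$, which satisfies $W(1)=e_1$. We start from the triple $(A,B,\pi/2)$, which has order $n$ and $W=(A,B)^T$, and we lower the order one step at a time. Let $k\ge1$.

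\emph{Step 1: the nonconstant coefficients of $Q$ are nonpositive.} On the circle,
\[
-\log|Q|^2=\sum_{m\ge1}|P|^{2m}/m .
\]
The series converges in $L^1$ by monotone convergence, and each term has nonnegative Fourier coefficients. Since $Q$ has no zeros in the open disc, the $j$th Fourier coefficient of $-\log|Q|^2$ equals the $j$th Taylor coefficient of $-\log Q$, for $j\ge1$. Hence $1/Q=\exp(-\log Q)$ has nonnegative Taylor coefficients. For $0<|\zeta|<1$,
\[
Q(1/\zeta)=\frac1{Q(\zeta)}-\frac{P(\zeta)P(1/\zeta)}{Q(\zeta)} .
\]
Comparing the coefficients of negative powers of $\zeta$ proves the assertion. In particular $B'(1)=-\sqrt V$.

\emph{Step 2: rotation.} Let $\tau_0=\arctan(P(0)/Q(0))\in(0,\pi/2)$. For $0\le\tau\le\tau_0$, set
\[
P_\tau=P\cos\tau-Q\sin\tau,\qquad Q_\tau=P\sin\tau+Q\cos\tau .
\]
Then $W=Q_\tau\bv_{\alpha-\tau}-P_\tau\bv_{\alpha-\tau}^\perp$, and $|P_\tau|^2+|Q_\tau|^2=1$ on the circle. The constant coefficient of $P_\tau$ is nonnegative. By Step~1, its other $k$ coefficients are positive. Thus $\sin(\alpha-\tau)=P_\tau(1)>0$, which gives $\tau_0<\alpha$.

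For $\tau>0$ we have $|P_\tau|\le\sin(\alpha-\tau)<1$ on the circle, so $Q_\tau$ does not vanish there. The number of zeros of $Q_\tau$ in the disc is therefore constant for $\tau\in(0,\tau_0]$. We check that it is zero for small $\tau$. If $\alpha<\pi/2$, then $Q$ has no zeros in the closed disc, and this persists. The value $\alpha=\pi/2$ occurs only at the first step, where $Q=B$. Its only zero in the closed disc moves from $1$ to $1-\tau/B'(1)+O(\tau^2)$, which lies outside the disc.

\emph{Step 3: lowering the order.} We have $P_{\tau_0}(0)=0$ and $Q_{\tau_0}(0)>0$. The coefficient of $\zeta^k$ in
\[
P_{\tau_0}(\zeta)P_{\tau_0}(1/\zeta)+Q_{\tau_0}(\zeta)Q_{\tau_0}(1/\zeta)=1
\]
then shows that $\deg Q_{\tau_0}\le k-1$. Put $\alpha_k=\alpha-\tau_0$. Then $(P_{\tau_0}/\zeta,\ Q_{\tau_0},\ \alpha_k)$ is a triple of order $k-1$, and its vector $\widetilde W$ satisfies $W=E(\alpha_k,\zeta)\widetilde W$.

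At order zero the vector is constant, hence equal to $e_1$. We have proved that
\[
(A,B)^T=E(\alpha_n,\zeta)\cdots E(\alpha_1,\zeta)e_1,\qquad 0<\alpha_1<\dots<\alpha_n<\pi/2 .
\]
Differentiate at $\zeta=1$, where every factor is $I$. The second component gives $B'(1)=-\sum_k\sin\alpha_k\cos\alpha_k$, and so $\sum_k\sin2\alpha_k=2\sqrt V$. By~\eqref{eq:ends}, $\cos\alpha_k\ge\cos\alpha_n\ge A_0$ and $\sin\alpha_k\ge\sin\alpha_1\ge A_n$. The bound on $\cot2\alpha_k=\frac12(\cot\alpha_k-\tan\alpha_k)$ follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:twocell}]
All implied constants are absolute, and $\delta_0$ is taken sufficiently small. The hypothesis gives
\[
\frac{1+|a|}{\gamma}\le\delta_0,\qquad \xi=O\Big(\frac{1+|a|}\varepsilon\Big)=O(\delta_0\gamma),\qquad \Lambda=\gamma\big(\tfrac12+O(\delta_0)\big).
\]
Each gain thus differs from $\beta$ by $\gamma(\frac12+O(\delta_0))$ in absolute value. Since $\gamma\le\beta$, the gains are positive and admissible. The mean of $(b^f-b^b)/2$ is $\frac12(\Lambda-\Lambda+2a)=a$.

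Multiplying out the quantities in~\eqref{eq:cell} gives
\[
f+g=2(1+2bs+Ls^2),\qquad f-g=4s(a+ds),\qquad w=s^2(s^2+4bs+4),
\]
where
\[
b=\beta+\xi,\qquad d=a\beta+\Lambda\xi,\qquad L=\beta^2-\Lambda^2+2\beta\xi+2\Lambda a\ge\beta^2/2 .
\]
Since $1+4a^2-2a\Lambda=(1-a\gamma)(1-4a/\gamma)$, formula~\eqref{eq:kappa} becomes
\[
2(1+a^2)\kappa=\beta(1+2a^2)+\xi(1+4a^2-2a\Lambda)
=\beta\Big(1+2a^2+\frac{1-a^2\gamma^2}{1+\gamma^2}\Big)=\beta(1+a^2)\frac{2+\gamma^2}{1+\gamma^2}.
\]
This is the stated value of $\kappa$.

It remains to prove (H2). Equation~\eqref{eq:unit} reads $D(s)=0$, where
\[
D(s)=s^2(s^2+4bs+4)+\nu(1+2bs+Ls^2)+4\ii ys(a+ds)
\]
and $y=\sin\varphi$ satisfies $y^2\le\nu$. If $\nu=0$, then $D$ has no root in $\Omega$. Let $\nu>0$. We show that all roots of $D$ lie in the open left half-plane, for every real $y$ with $y^2\le\nu$.

For $y=0$ the coefficients $1,\ 4b,\ 4+\nu L,\ 2b\nu,\ \nu$ are positive. The remaining Routh--Hurwitz condition reduces to $4+(2L-1)\nu>0$, which holds. Since $D$ is monic, it now suffices to exclude imaginary roots as $y$ varies.

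Suppose that $D(\ii\omega)=0$. Then $\omega\ne0$, because $D(0)=\nu$. The real and imaginary parts give
\begin{equation}\label{eq:reim}
\omega^4-\nu L\omega^2=4\omega^2-\nu+4ay\omega,\qquad 4\omega^2=2\nu-4(d/b)y\omega .
\end{equation}
We can write $d=\beta((1+\rho)a+\rho/\gamma)$, with $\rho=\Lambda\gamma/((1+\gamma^2)(1-4a/\gamma))=\frac12+O(\delta_0)$. Hence $a=q\,d/b-\eta$, where
\[
q=\frac b{\beta(1+\rho)}=\frac23+O(\delta_0),\qquad \eta=\frac\rho{\gamma(1+\rho)}=O(\delta_0).
\]
Substituting the second equation of~\eqref{eq:reim} into the first, and using $2|y\omega|\le\nu+\omega^2$, we get
\[
\omega^4-\nu L\omega^2=4(1-q)\omega^2+(2q-1)\nu-4\eta y\omega\ge0 .
\]
Thus $y^2\le\nu\le\omega^2/L$. The second equation of~\eqref{eq:reim} now implies
\[
4\le\frac2L+\frac{4|d/b|}{\sqrt L}.
\]
But $L\ge\beta^2/2\ge1/(2\delta_0^2)$ and $d/b=O(1+|a|)=O(\delta_0\beta)$. The right side is therefore $O(\delta_0)$, a contradiction for small $\delta_0$.
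\end{IEEEproof}

\end{document}
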